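# Critical Condition Numbers for Gradient-Free Quasi-Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-stochastic approximation (QSA) can minimize a function from its values alone, using a deterministic probing signal. Existing convergence theory either assumes a stable mean flow or takes the probing amplitude small relative to the objective. This paper determines when smoothness and strong convexity suffice.

With one sinusoid per coordinate and rationally independent frequencies, bounded solutions converge for all objectives of condition number $\kappa$, all amplitudes and all dimensions if and only if $\kappa\le5+2\sqrt6$. Above this value, in high dimension, a single objective prevents convergence from almost every initial condition, at every amplitude. The critical value is found exactly, in terms of a Stein discrepancy, for any signal built from independent copies of a symmetric Lipschitz waveform. Among all mixtures of sinusoids with rationally independent frequencies and identity covariance, the number of sinusoids needed in large dimension $d$ is shown to be of order $d\kappa^{1/3}$.

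## I. Introduction and Framework

Gradient-free optimization seeks the minimizer of $J:\mathbb R^d\to\mathbb R$ from observations of its values. Bernstein, Chen, Colombino, Dall'Anese, Mehta and Meyn [1] treat it as an application of QSA, through the algorithm

$$\tfrac{d}{dt}\theta(t)=-a(t)\,\xi(t)\,J(\theta(t)+\varepsilon\xi(t)).\tag{1}$$

Here $a$ is a vanishing gain and $\varepsilon>0$ is a fixed amplitude. The probing signal in [1, Sec. II-B] is

$$\xi_i(t)=\sqrt2\sin(\omega_it),\qquad1\le i\le d,\tag{2}$$

with distinct frequencies. The convergence theorem of [1] requires global asymptotic stability of the mean flow

$$\tfrac{d}{du}\vartheta=\bar f(\vartheta),\qquad\bar f(\theta):=-\mathsf E[\xi J(\theta+\varepsilon\xi)],\tag{3}$$

where $\xi$ has the steady-state distribution of the signal. The expansion $\bar f=-\varepsilon\nabla J+O(\varepsilon^2)$ suggests that convexity should be enough. For $d\ge2$, however, $\bar f$ need not be a gradient. We ask how much convexity is really required.

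Let $\mathcal C(\kappa)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $L\le\kappa\mu$. Two assumptions are in force throughout.

- **(A1)** The gain is positive and non-increasing, with $a(t)\to0$ and $\int_0^\infty a\,dt=\infty$.
- **(A2)** $\xi(t)=G(\Phi_0+\omega t)$, where $G$ is an $\ell$-Lipschitz function on the torus $(\mathbb R/2\pi\mathbb Z)^K$ and the entries of $\omega$ are rationally independent. For $\Phi$ uniform, $\xi=G(\Phi)$ has the same law as $-\xi$, and $\mathsf E[\xi\xi^{\mathsf T}]=I$.

A signal is **reliable at $\kappa$** if, for each $J\in\mathcal C(\kappa)$ and $\varepsilon>0$, the flow (3) has a globally exponentially stable equilibrium, and every bounded solution of (1) converges to it, for every gain.

A signal **fails at $\kappa$** if there is one $J\in\mathcal C(\kappa)$ such that, for every $\varepsilon>0$ and every gain, the initial conditions from which (1) converges form a Lebesgue null set.

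Solutions of (1) may escape in finite time [4], which is the reason for the word "bounded." Failure is a different matter: Lemma 4.2 shows that the solutions starting in any given ball are bounded once $a(0)$ is small.

### A. Contributions

*Analysis.* Let $\beta$ be the least constant for which

$$\|\mathsf E[\xi\,\sigma(\xi)]\|\le\beta\,\big(\mathsf E\|\nabla\sigma(\xi)\|^2\big)^{1/2}\quad\text{for all smooth scalar }\sigma,\tag{4}$$

and define

$$S:=\sqrt{\beta^2-1},\qquad\kappa^*:=\frac{\beta+1}{\beta-1}.\tag{5}$$

Given a *waveform* $G$ with values in $\mathbb R^b$, its *$N$-fold signal* in dimension $d=Nb$ consists of $N$ copies of $G$, driven by jointly rationally independent frequencies. Theorem 4.1 shows that the $N$-fold signal is reliable below $\kappa^*$ for every $N$, and fails above $\kappa^*$ for all large $N$. For the signal (2) with rationally independent frequencies,

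$$\kappa^*=5+2\sqrt6\approx9.9.$$

*Applications.* The threshold can be raised by using mixtures of sinusoids, another signal class considered in [1]. Theorem 3.1 gives the cost in large dimension. With at most $\alpha d$ rationally independent frequencies, every mixture fails at $32\alpha^3+2$, and a suitable mixture is reliable up to a constant multiple of $\alpha^3$. Sharing sinusoids among coordinates is essential, since without it failure occurs at $32\alpha^2+2$.

### B. Literature review

The $1/t$ rate of [1] was extended to nonlinear QSA in [2], and rates approaching $1/t^2$ were obtained by averaging in [3]. These results take a stable mean flow as a hypothesis. Ultimate boundedness with a state-dependent amplitude is treated in [4]. Recent convergence results for the stochastic analog of (1) assume a Lipschitz Hessian and an amplitude below a bound that depends on the objective [5]. Classical extremum-seeking theory gives local or practical stability for small parameters [6], [7]. Our positive result has no restriction on the amplitude. Our negative result is compatible with practical stability, since it concerns convergence.

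In some cases $\bar f$ is the negative gradient of a smoothed objective, and no threshold arises. This is so in one dimension (see [8], [9]), and for probes uniform on a sphere [10]. Instability at a fixed amplitude is discussed in [11] for a quartic in two variables, with a singular Hessian at the minimizer and frequencies in ratio $1:3$. We know of no earlier threshold in terms of the condition number.

In one dimension, $S$ is the Stein discrepancy of [12]. Its connection with the Poincaré inequality is developed in [13]. Repeated integration by parts to exploit matching moments, used in Lemma 3.2, is the idea behind higher-order Stein kernels [14]. The ratio $(\kappa-1)/(\kappa+1)$ is the sine of the largest angle through which a positive definite matrix of condition number $\kappa$ turns a vector [15]. In these terms, $\kappa^*$ is the point at which that angle and $\arctan S$ add to a right angle.

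*Organization.* Section II evaluates $\kappa^*$ in examples, and Section III treats mixtures of sinusoids. Section IV contains the general theory, with the longer proofs in the Appendix. Section V concludes.

## II. Motivational Examples

### A. One coordinate per phase

Suppose that $\xi$ is scalar, with a density $p$ that is positive on an interval and zero outside it. Set $\tau(x)=p(x)^{-1}\int_x^\infty tp(t)\,dt$. Integration by parts gives $\mathsf E[\xi\sigma(\xi)]=\mathsf E[\tau(\xi)\sigma'(\xi)]$, and hence $\beta^2=\mathsf E[\tau(\xi)^2]$.

For the sinusoid, $p(x)=1/(\pi\sqrt{2-x^2})$ and $\tau(x)=2-x^2$, so $\beta^2=3/2$. The triangle wave of unit variance is uniform on $[-\sqrt3,\sqrt3]$. Here $\tau(x)=(3-x^2)/2$ and $\beta^2=6/5$.

### B. Two coordinates per phase

For the quadrature pair $\sqrt2(\cos\Phi,\sin\Phi)$, Lemma 4.3 gives $\beta\le\ell=\sqrt2$. Equality holds for any $\sigma$ equal to $x_1/\|x\|$ near the circle.

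Next take $\xi=\sqrt2(\sin\Phi,\sin k\Phi)$ with $k\ge3$ odd. Then $\xi_2=T(\xi_1)$ for a polynomial $T$, with $T'(\xi_1)=k\cos(k\Phi)/\cos\Phi$. Let

$$\sigma(x)=x_1+\frac{T'(x_1)}{1+T'(x_1)^2}\,(x_2-T(x_1)).$$

We have $\sigma(\xi)=\xi_1$ and $\|\nabla\sigma(\xi)\|^2=(1+T'(\xi_1)^2)^{-1}\le(1+k^2\cos^2k\Phi)^{-1}$. The last expression has mean $(1+k^2)^{-1/2}$, so $\beta^2>k$.

| Waveform | $\beta^2$ | $\kappa^*$ |
|---|---|---|
| Sinusoid | $3/2$ | $5+2\sqrt6\approx9.90$ |
| Triangle wave | $6/5$ | $11+2\sqrt{30}\approx21.95$ |
| Quadrature pair | $2$ | $3+2\sqrt2\approx5.83$ |
| Harmonic pair $1:k$ | $>k$ | $<(\sqrt k+1)/(\sqrt k-1)$ |

The last row produces signals of the form (2) with distinct frequencies. Distinctness alone therefore guarantees no threshold above $1$.

## III. QSA with Mixtures of Sinusoids

### A. The number of sinusoids

A *mixture of $K$ sinusoids* is a signal

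$$\xi(t)=\sum_{i=1}^Kv^i\zeta_i(t),\qquad\zeta_i(t)=\sqrt2\sin(\phi_i+\omega_it),\qquad\sum_iv^i(v^i)^{\mathsf T}=I,\tag{6}$$

with rationally independent frequencies. It satisfies (A2) with $\ell=\sqrt2$, and necessarily $K\ge d$.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for each $\alpha\ge1$ and all $d\ge d_0(\alpha)$:*

*(i) Every mixture (6) with $K\le\alpha d$ fails at $32\alpha^3+2$. If each $v^i$ is a multiple of a coordinate vector, it fails at $32\alpha^2+2$.*

*(ii) Some mixture (6) with $K\le\alpha d$ is reliable at every $\kappa<1+c\alpha^3$.*

Thus, for fixed $\kappa$ and large $d$, the least $K$ that permits reliability at $\kappa$ lies between two absolute constant multiples of $d\kappa^{1/3}$. Part (i) is proved in Appendix C.

### B. A design attaining the cubic law

Fix $n\ge1$, let $m\ge n$ be a power of two, and put $b=m^n$. For $j=1,\dots,n$, take the orthonormal basis of $(\mathbb R^m)^{\otimes n}$ given by the columns of a tensor product that has an orthogonal Hadamard matrix in position $j$ and identity matrices elsewhere. Inner products between different bases are at most $1/m$ in absolute value. Listing all the vectors as $u^1,\dots,u^{nb}$, we obtain

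$$\sum_iu^i(u^i)^{\mathsf T}=nI,\qquad\sum_j|u^i\cdot u^j|^3\le1+\frac{n-1}m\le2.\tag{7}$$

Attach fifteen sinusoids to each vector:

$$\xi=(15n)^{-1/2}\sum_{i=1}^{nb}\sum_{k=1}^{15}u^i\zeta_{ik}.\tag{8}$$

**Lemma 3.2.** *The waveform (8) has $S^2\le Cn^{-3}$, with $C$ an absolute constant.*

The proof is in Appendix D.

*Proof of Theorem 3.1(ii).* For $\alpha<30$, use (2) and take $c$ small. Otherwise let $n=\lfloor\alpha/30\rfloor$, take $\lceil d/b\rceil$ copies of (8), and keep the first $d$ coordinates. For $d\ge b$ this uses at most $30nd\le\alpha d$ sinusoids. By Lemma 4.3(iii) and Proposition 4.4, the signal is reliable below $(\beta+1)/(\beta-1)\ge1+4/S^2$, where $\beta$ and $S$ refer to (8). Lemma 3.2 completes the proof. ∎

## IV. Convergence Analysis

The main result is the following.

**Theorem 4.1.** *Let a waveform satisfy (A2), and define $\kappa^*$ by (4) and (5). Then $1<\kappa^*<\infty$, and:*

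*(i) If $\kappa<\kappa^*$, the $N$-fold signal is reliable at $\kappa$ for every $N$.*

*(ii) If $\kappa>\kappa^*$, it fails at $\kappa$ for all large $N$. The objective is even, so its minimizer is $0$. For almost every initial condition, the solution either is unbounded or has no limit and satisfies $\limsup_t\|\theta(t)\|\ge c\,\varepsilon d^{1/8}$, with $c>0$ independent of $N$ and $\varepsilon$.*

*(iii) For the sinusoid, $\kappa^*=5+2\sqrt6$, and (i) holds also at $\kappa=\kappa^*$.*

The objective in (ii) is homogeneous of degree two and $C^\infty$ away from the origin. Given $\varepsilon_0>0$, it can be replaced by an everywhere $C^\infty$ objective for which (ii) holds for all $\varepsilon\ge\varepsilon_0$.

### A. Preliminaries

The first lemma is standard averaging theory [16]. A proof of this version is in Appendix A.

**Lemma 4.2.** *(i) Let $f(\theta,\Phi)$ be continuous, and locally Lipschitz in $\theta$ uniformly in $\Phi$. Suppose that the flow of its mean is forward complete. For each compact set and each $\eta>0$ there is $a_0>0$ with the following property. If $a(t_0)\le a_0$ and $\theta(t_0)$ lies in the set, then as long as $u:=\int_{t_0}^ta\le1$, the solution of $\frac d{dt}\theta=a(t)f(\theta,\Phi_0+\omega t)$ exists and is within $\eta$ of the mean flow started at $\theta(t_0)$ and run for time $u$.*

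*(ii) For $J\in\mathcal C(\kappa)$ and $\varepsilon>0$, the solutions of (1) from a given ball are bounded if $a(0)$ is sufficiently small.*

We use two inequalities repeatedly. The first is Bessel's inequality, and the second is the Poincaré inequality on the torus:

$$\|\mathsf E[\xi Y]\|^2\le\operatorname{Var}Y,\qquad\operatorname{Var}h(\xi)\le\ell^2\,\mathsf E\|\nabla h(\xi)\|^2.\tag{9}$$

**Lemma 4.3.** *Under (A2):*

*(i) $1<\beta\le\ell$.*

*(ii) $S=\sup\{\|\mathsf E[\xi\sigma]-\mathsf E\nabla\sigma\|:\mathsf E\|\nabla\sigma\|^2\le1\}$. The supremum is unchanged under the constraint $\mathsf E\nabla\sigma=0$.*

*(iii) The $N$-fold signal, and any subset of its coordinates, satisfies (4) with the same $\beta$.*

*Proof.* The bound $\beta\le\ell$ follows from (9). Write $\sigma(x)=c\cdot x+\sigma_1(x)$ with $c=\mathsf E\nabla\sigma$. Then

$$\mathsf E\|\nabla\sigma\|^2=\|c\|^2+\mathsf E\|\nabla\sigma_1\|^2,\qquad\mathsf E[\xi\sigma]=c+\mathsf E[\xi\sigma_1].$$

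Optimizing over $c$ and the scale of $\sigma_1$ gives (ii). If $S=0$, the choice $\sigma=e^{\lambda x_1}$ yields $\mathsf Ee^{\lambda\xi_1}=e^{\lambda^2/2}$, which is impossible for a bounded variable.

For (iii), apply (4) to each block conditionally on the others, use Jensen's inequality, and sum the squares. For a subset of coordinates, let $\sigma$ depend only on that subset. ∎

### B. Convergence

**Proposition 4.4.** *Suppose that $\|\mathsf E[\xi h(\xi)]\|\le\beta'\operatorname{Lip}(h)$ for every Lipschitz $C^1$ function $h$, and that $\beta'(\kappa-1)<\kappa+1$. Then the signal is reliable at $\kappa$.*

By (4) and mollification, $\beta'=\beta$ is always admissible.

*Proof.* Write $J(x)=\frac m2\|x\|^2+g(x)$ with $m=(L+\mu)/2$. Then $\nabla g$ is Lipschitz with constant $r=(L-\mu)/2$, and $\beta'r<m$. Put $v=\theta-\theta'$. The function $h(x)=g(\theta+\varepsilon x)-g(\theta'+\varepsilon x)$ has Lipschitz constant at most $\varepsilon r\|v\|$. Therefore

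$$v\cdot(\bar f(\theta)-\bar f(\theta'))=-\varepsilon m\|v\|^2-v\cdot\mathsf E[\xi h(\xi)]\le-\lambda\|v\|^2,\qquad\lambda:=\varepsilon(m-\beta'r)>0.$$

The mean flow is a contraction with a unique equilibrium $\theta^*$. For a bounded solution of (1), Lemma 4.2(i) gives $\limsup\|\theta(t)-\theta^*\|\le e^{-\lambda}\limsup\|\theta(t)-\theta^*\|$, so the limit superior is zero. ∎

The proof also shows that every eigenvalue of $D\bar f(\theta^*)$ has real part at most $-\lambda$. The eigenvalue condition for the $1/t$ rate in [1], [2] is then met by $a(t)=a(0)/(1+t)$ with $a(0)>1/\lambda$. The regularity assumptions of those results must be checked separately.

### C. Failure of convergence

All the negative results come from one criterion. It asks for a nearly linear function $s$ that is correlated with two coordinates of the probe, although its mean gradient nearly vanishes.

**Proposition 4.5.** *Consider a sequence of signals satisfying (A2) with a common $\ell$ and with $d\to\infty$. Let $S_0>0$. Suppose that for each signal there are a $d\times2$ matrix $V$ with orthonormal columns, a smooth odd map $s:\mathbb R^d\to\mathbb R^2$, and a number $\gamma$ with $d^{-1/2}\le\gamma\to0$, such that, in operator norms:*

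*(a) $\|D^2s(x)\|$, $\|D^3s(x)\|$ and $\|\mathsf E\,Ds(\xi)\|$ are at most $\gamma$, for all $x$;*

*(b) $\mathsf E[Ds(\xi)Ds(\xi)^{\mathsf T}]\preceq(1+o(1))I$;*

*(c) $\mathsf E[V^{\mathsf T}\xi\,s(\xi)^{\mathsf T}]\to S_0I$.*

*Let $\beta_0=\sqrt{1+S_0^2}$ and $\kappa>(\beta_0+1)/(\beta_0-1)$. Then all but finitely many of the signals fail at $\kappa$.*

*The objective is even, homogeneous of degree two, and smooth away from $0$. The initial conditions with $\limsup\|\theta(t)\|<\varepsilon\gamma^{-1/4}/2$ form a null set. Given $\varepsilon_0>0$, an even $C^\infty$ objective in $\mathcal C(\kappa)$ gives the same two null-set conclusions for all $\varepsilon\ge\varepsilon_0$.*

The proof is in Appendix B.

*Proof of Theorem 4.1.* Lemma 4.3 and Proposition 4.4 give $1<\kappa^*<\infty$ and part (i).

For (ii), Lemma 4.3(ii) provides a smooth $\sigma$ on $\mathbb R^b$ with $\mathsf E\nabla\sigma=0$, $\mathsf E\|\nabla\sigma\|^2\le1$ and $\mathsf E[\xi\sigma]=S_0v$. Here $v$ is a unit vector, and $S_0$ can be taken so close to $S$ that $\kappa>(\beta_0+1)/(\beta_0-1)$. By symmetry, replacing $\sigma$ by its odd part preserves these properties. We may also assume that $\sigma$ has compact support.

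Choose disjoint sets $I_1,I_2$ of $n=\lfloor N/2\rfloor$ blocks. Let column $j$ of $V$ equal $n^{-1/2}v$ on each block in $I_j$, and zero elsewhere. Put

$$s_j(x)=n^{-1/2}\sum_{i\in I_j}\sigma(x^{(i)}),$$

where $x^{(i)}$ is the $i$th block of $x$. The higher derivatives of $s$ are block diagonal, so (a) holds with $\gamma=Cd^{-1/2}$. Conditions (b) and (c) hold without error terms, because the blocks are independent. The $N$-fold signal has the same $\ell$ as the waveform. Proposition 4.5 now gives (ii).

For (iii), the value of $\kappa^*$ was found in Section II. With $\tau_i=2-\xi_i^2$ and $\|v\|=1$,

$$\mathsf E[(v\cdot\xi)h(\xi)]=\mathsf E\sum_iv_i\tau_i\,\partial_ih(\xi)\le\operatorname{Lip}(h)\,\mathsf E\Big(\sum_iv_i^2\tau_i^2\Big)^{1/2}.$$

The last sum is not constant and has mean $3/2$. By strict concavity and compactness of the unit sphere, Proposition 4.4 applies in each dimension with some $\beta'<\sqrt{3/2}$. This covers $\kappa=\kappa^*$. ∎

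## V. Conclusion

For the sinusoidal algorithm of [1] with rationally independent frequencies, smoothness and strong convexity imply a stable mean flow, in all dimensions and at all amplitudes, exactly up to condition number $5+2\sqrt6$. Beyond this value, the probing signal must be changed or more must be assumed of the objective.

Three questions remain open:

(i) The dimension needed for failure has not been optimized. How does the threshold depend on a finite $d$?

(ii) The constants in Theorem 3.1 do not match. Is $32\alpha^3$ asymptotically attainable?

(iii) Theorem 3.1 assumes rationally independent frequencies. Can well-chosen harmonics improve on the cubic law?

## Appendix

### A. Proof of Lemma 4.2

(i) Let $\vartheta$ solve $\frac d{dt}\vartheta=a\bar f(\vartheta)$ with $\vartheta(t_0)=\theta(t_0)$. Work on a compact set containing a unit neighborhood of all such trajectories, up to $u=1$. By Gronwall's inequality, it suffices to make

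$$\int_{t_0}^ta(r)\big[f(\vartheta(r),\Phi_0+\omega r)-\bar f(\vartheta(r))\big]\,dr$$

uniformly small. Given $\eta'>0$, Weyl's theorem and compactness provide $T$ such that, for fixed $\theta$, the average of $f-\bar f$ over any window of length $T$ has norm at most $\eta'$.

Divide $[t_0,t]$ into such windows, and freeze $a$ and $\vartheta$ at the left endpoint of each. Since $a$ is monotone, the total error is $O(Ta_0)$, including the last incomplete window. The frozen sum has norm at most $\eta'(1+Ta_0)$. Choose $\eta'$ small, and then $a_0$.

(ii) Taylor's formula gives $\|\bar f+\varepsilon\nabla J\|\le\frac12L\varepsilon^2\mathsf E\|\xi\|^3$. By strong convexity, every sufficiently large ball about the minimizer is invariant for (3), and is mapped in unit time into the concentric ball with radius smaller by one. Apply (i) repeatedly with $\eta=1$. ∎

### B. Proof of Proposition 4.5

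Constants may depend on $\ell$, $S_0$ and $\kappa$, but not on $d$ unless stated. Put

$$R=\gamma^{-1/4},\qquad W(x)=(V^{\mathsf T}x,\ s(x))\in\mathbb R^4,\qquad Q(x)=DW(x)\,DW(x)^{\mathsf T}.$$

Note that $d^{-1/2}\le\gamma=R^{-4}$.

*Step 1: concentration.* Write $X=O_*(c)$ if $\|X\|_{L^p}\le C_pc$ for every finite $p$. For centered $h$, the Poincaré inequality applied to $|h|^{p/2}$, together with Hölder's inequality, gives

$$\|h\|_{L^p}^p\le\|h\|_{L^{p/2}}^p+(p\ell/2)^2\|h\|_{L^p}^{p-2}\|\nabla h\|_{L^p}^2.$$

By induction over $p=4,8,\dots$, we have $\|h-\mathsf Eh\|_{L^p}\le C_p\|\nabla h\|_{L^p}$. For a Lipschitz function, the Lipschitz constant may replace the gradient.

The functions $\|\nabla s_j\|$ are $\gamma$-Lipschitz, so (b) gives $DW(\xi)=O_*(1)$. Also $\|\xi\|=\sqrt d+O_*(1)$. For each fixed unit vector $u$ it follows that

$$W(\xi)=O_*(1),\quad Ds(\xi)u=O_*(\gamma),\quad DW(\xi)\xi=O_*(\gamma\sqrt d),\quad Q(\xi)-\mathsf EQ(\xi)=O_*(\gamma).\tag{10}$$

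For the first and third bounds we used that $W(x)$ and $DW(x)x$ are odd, and so have mean zero. The derivative of the latter has norm at most $\gamma\|x\|+\|DW(x)\|$. By (a) and (b), $\mathsf EQ(\xi)\preceq(1+o(1))I$.

*Step 2: a planar vector field.* Let $r=(\kappa-1)/(\kappa+1)$, so that $r>1/\beta_0$. Let $\Omega$ be the rotation of $\mathbb R^2$ by a right angle. For small $\delta>0$ and $(z,w)\in\mathbb R^2\times\mathbb R^2$, define

$$\varphi_0(z,w)=-\frac{1+\delta}{2\beta_0^2}\big(\|z\|^2+2S_0\,z\cdot w-\|w\|^2\big)-\frac\delta{S_0}\,w\cdot\Omega z.$$

Its Hessian has norm $1/\beta_0+O(\delta)$.

Choose a smooth, compactly supported $\psi:[0,\infty)\to[0,1]$ that equals one on $[0,2]$ and satisfies $t|\psi'|+t^2|\psi''|\le\delta$. A slowly varying function of $\log t$ will do. Set $\varphi=\psi(\|(z,w)\|)\varphi_0$. Then $\|\nabla^2\varphi\|\le1/\beta_0+O(\delta)$, and we fix $\delta$ so that

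$$(1+2\delta)\sup\|\nabla^2\varphi\|<r.$$

Direct calculation gives

$$F(y):=-y-(\nabla_z\varphi+S_0\nabla_w\varphi)(y,0)=\lambda(\|y\|)\,y+\delta\psi(\|y\|)\,\Omega y,$$

where $\lambda(t)=-1+(1+\delta)\big(\psi(t)+t\psi'(t)/(2\beta_0^2)\big)$. Wherever $\psi=0$ we also have $\psi'=0$, and hence $\lambda=-1$. Consequently, for some $c_1>0$,

$$\|F(y)\|\ge c_1\|y\|\ \text{ for all }y,\qquad F(y)=\delta(I+\Omega)y\ \text{ for }\|y\|\le2.\tag{11}$$

*Step 3: the objective.* Let $\chi_0$ be a smooth $[0,1]$-valued function on symmetric $4\times4$ matrices, equal to one when $\|Q\|\le1+\delta$ and to zero when $\|Q\|\ge1+2\delta$. Put $\chi(x)=\chi_0(Q(x))$. On its support, $\|DW\|^2\le1+2\delta$. By (a), the first two derivatives of $\chi$ are $O(\gamma)$ everywhere. Define

$$g_0(x)=R^2\varphi(W(x)/R)\,\chi(x).$$

Uniformly in $x$,

$$g_0=O(R^2),\qquad\nabla g_0=O(R),\qquad\nabla^2g_0=\chi\,DW^{\mathsf T}\,\nabla^2\varphi\,DW+O(\gamma R^2).$$

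We now make this function homogeneous. For $x\ne0$, put $\rho=\|x\|/\sqrt d$, $x'=x/\rho$ and $g(x)=\rho^2g_0(x')$. Set $g(0)=0$. With $\nu=x/\|x\|$, $\Pi=I-\nu\nu^{\mathsf T}$, and $g_0$ and its derivatives evaluated at $x'$,

$$\nabla g(x)=\rho\,\nabla g_0+\frac{2g_0-x'\cdot\nabla g_0}{d}\,x,\tag{12}$$

$$\nabla^2g(x)=\Pi\,\nabla^2g_0\,\Pi+\frac{2g_0}dI+\frac{\nu(\Pi\nabla g_0)^{\mathsf T}+(\Pi\nabla g_0)\nu^{\mathsf T}-(\nu\cdot\nabla g_0)\Pi}{\sqrt d}.$$

Hence $\|\nabla g(x)\|\le C\rho R$, and $\|\nabla^2g\|\le r$ for large $d$. The function

$$J(x)=\tfrac12\|x\|^2+g(x)$$

belongs to $\mathcal C(\kappa)$. It is homogeneous of degree two and smooth away from $0$. It is even because $W$ is odd and $\varphi$ is even.

*Step 4: the Jacobian of the mean field.* Take $\varepsilon=1$. By symmetry, $\bar f(\theta)=-\theta-\mathsf E[\xi g(\theta+\xi)]$ and $\bar f(0)=0$. By (9) and the bound on $\nabla g$,

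$$\|\bar f(\theta)+\theta\|\le CR(1+\|\theta\|/\sqrt d).$$

There is thus a constant $C_1\ge1$ such that, for large $d$,

$$\|\bar f(\theta)\|\ge\tfrac12\|\theta\|\quad\text{when }\|\theta\|\ge C_1R.\tag{13}$$

Now fix $\|\theta\|\le C_1R$ and a unit vector $u$. Put $y=V^{\mathsf T}\theta/R$, $\bar y=(y,0)$ and $\bar u=(V^{\mathsf T}u,0)$. We claim that, uniformly in $\theta$ and $u$,

$$u\cdot\nabla g(\theta+\xi)=R\,\bar u\cdot\nabla\varphi(\bar y)+W(\xi)\cdot\nabla^2\varphi(\bar y)\,\bar u+O_*(1/R).\tag{14}$$

Let $x=\theta+\xi$. The norm $\|x\|$ is 1-Lipschitz in $\xi$ and has second moment $d+\|\theta\|^2$. It therefore equals $\sqrt d+O_*(1)$. Hence

$$\rho-1=O_*(d^{-1/2}),\qquad x'-\xi=O_*(R),\qquad DW(x')-DW(\xi)=O_*(\gamma R).$$

Let $E$ be the event that $\rho\ge1/2$ and $\|Q(x')\|<1+\delta$. By (10) and Markov's inequality, its complement has probability $O(R^{-p})$ for every $p$. The left side of (14) and both main terms on the right are $O_*(R)$. It thus suffices to prove (14) on $E$, where $\chi=1$ near $x'$.

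On $E$ we have $x'-\xi=\theta+(\rho^{-1}-1)(\theta+\xi)$ with $\rho^{-1}-1=O_*(d^{-1/2})$. Taylor's formula, (a) and (10) give

$$W(x')=R\bar y+W(\xi)+O_*(R^{-2}),\qquad DW(x')u=\bar u+O_*(R^{-3}).$$

Substitute these in

$$u\cdot\nabla g_0(x')=R\,\nabla\varphi(W(x')/R)\cdot DW(x')u$$

and expand $\nabla\varphi$ about $\bar y$. The result is the right side of (14). Finally, $u\cdot x=O_*(R)$, so (12) gives

$$u\cdot\nabla g(x)-u\cdot\nabla g_0(x')=O_*(R^2/\sqrt d)=O_*(R^{-2}).$$

This proves (14).

Let $M=\mathsf E[\xi W(\xi)^{\mathsf T}]$. It is bounded by (9) and (10), and (c) gives $V^{\mathsf T}M=[\,I\ \ S_0I\,]+o(1)$. Multiply (14) by $\xi$, take expectations, and bound the remainder by Bessel's inequality:

$$D\bar f(\theta)u=-u-M\,\nabla^2\varphi(\bar y)\,\bar u+O(1/R).\tag{15}$$

*Step 5: two inequalities.* Integrating (15) along the segment from $0$ to $\theta$ gives, for $\|\theta\|\le C_1R$,

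$$\bar f(\theta)=-\theta-RM\nabla\varphi(\bar y)+o(1)\|\theta\|,\qquad V^{\mathsf T}\bar f(\theta)=RF(y)+o(1)\|\theta\|.$$

The first identity implies $\|\theta\|\le C(\|\bar f(\theta)\|+R\|y\|)$. The second, with (11), implies $c_1R\|y\|\le\|\bar f(\theta)\|+o(1)\|\theta\|$. Combining these with (13), for large $d$,

$$\|\bar f(\theta)\|\ge c_2\|\theta\|\quad\text{for all }\theta,\tag{16}$$

with $c_2>0$.

On the ball $\|\theta\|\le R$, the matrix $\nabla^2\varphi(\bar y)$ is constant. There (15) reads

$$D\bar f=-I+BV^{\mathsf T}+o(1),$$

where $B$ is a bounded $d\times2$ matrix. By (11), $V^{\mathsf T}B=(1+\delta)I+\delta\Omega+o(1)$. Fix $0<c<1$, independent of $d$, with $c\|B\|^2\le\delta$, and put $\Lambda=VV^{\mathsf T}-cI$. For any $u$, writing $z=V^{\mathsf T}u$,

$$u^{\mathsf T}\Lambda\,D\bar f(\theta)\,u=\delta\|z\|^2+c\|u\|^2-c\,u\cdot Bz+o(1)\|u\|^2.$$

Since $c\,|u\cdot Bz|\le\frac c2\|u\|^2+\frac\delta2\|z\|^2$, for large $d$ we have

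$$u^{\mathsf T}\Lambda\,D\bar f(\theta)\,u\ge\tfrac c4\|u\|^2\qquad\text{when }\|\theta\|\le R.\tag{17}$$

*Step 6: almost no solution converges.* From here on $d$ is fixed, and constants may depend on it. By Lemma 4.2(i), the limit of a convergent solution is an equilibrium of (3). By (16), that limit is $0$. It suffices to show that the solutions that eventually remain in the ball of radius $R/2$ start from a null set.

Let $\theta^1,\theta^2$ be two solutions that remain in this ball after time $T$. Their difference $\Delta$ satisfies

$$\tfrac d{dt}\Delta=-a(t)\,\xi(t)\Big[\int_0^1\nabla J\big(\theta^2+\varsigma(\theta^1-\theta^2)+\xi(t)\big)\,d\varsigma\Big]^{\mathsf T}\Delta.$$

Apply Lemma 4.2(i) to the joint system for $(\theta^1,\theta^2,\Delta)$ on an interval over which $\int a=1$. By linearity, $\Delta$ may be normalized to unit length at the start of the interval.

For large $T$, the averaged versions of $\theta^1$ and $\theta^2$ stay in the ball of radius $R$. The averaged coefficient matrix for $\Delta$ is then an average of $D\bar f$ along a segment in that ball. It is bounded and satisfies (17). Consequently, there is $c_3>0$ such that, for all large $T$ and every such interval $[t_0,t_1]$ after $T$,

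$$\Delta(t_1)^{\mathsf T}\Lambda\Delta(t_1)\ge\Delta(t_0)^{\mathsf T}\Lambda\Delta(t_0)+c_3\|\Delta(t_0)\|^2.$$

Since $\Lambda\preceq I$, if $\Delta(T)\ne0$ and $\Delta(T)^{\mathsf T}\Lambda\Delta(T)\ge0$, then $\Delta^{\mathsf T}\Lambda\Delta$ becomes positive and grows geometrically. This contradicts boundedness. Therefore $\|V^{\mathsf T}\Delta(T)\|^2\le c\|\Delta(T)\|^2$.

The values at time $T$ of all such solutions thus lie on a Lipschitz graph over a subset of $\ker V^{\mathsf T}$, which is a null set. The backward flow to time zero is locally Lipschitz, so their initial conditions also form a null set. Take the union over large integers $T$.

*Step 7: other amplitudes, and smoothing.* By homogeneity, $\theta/\varepsilon$ solves (1) with amplitude one and gain $\varepsilon a$. This gives the conclusions for every $\varepsilon$.

Let $J_\eta$ be the convolution of $J$ with a standard even mollifier of width $\eta$. It is smooth and even, and belongs to $\mathcal C(\kappa)$. At amplitude one, its mean field is the mollification of $\bar f$, and vanishes at $0$. Since $D\bar f$ is Lipschitz, the Jacobian changes by $O(\eta)$ uniformly. Hence (16) and (17) persist, with smaller constants, for all $\eta\le\eta_0$, and Step 6 applies. Finally, $\varepsilon^{-2}J_\eta(\varepsilon x)=J_{\eta/\varepsilon}(x)$, so the choice $\eta=\eta_0\varepsilon_0$ serves for all $\varepsilon\ge\varepsilon_0$. ∎

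### C. Proof of Theorem 3.1(i)

It is enough to verify Proposition 4.5 along an arbitrary sequence of mixtures with $d\to\infty$ and $K\le\alpha d$. The matrix $P_{ij}=v^i\cdot v^j$ is an orthogonal projection of trace $d$. Define

$$H=\sum_{i,j}P_{ij}^3\,v^i(v^j)^{\mathsf T},\qquad h=\frac{\operatorname{tr}H}d=\frac1d\sum_{i,j}P_{ij}^4.$$

Since $\sum_j|P_{ij}|^3\le P_{ii}\le1$, we have $\|H\|\le1$. Jensen's inequality gives

$$h\ge\frac1d\sum_iP_{ii}^4\ge\alpha^{-3}.$$

If each $v^i$ is a multiple of a coordinate vector, a coordinate carrying $K_j$ sinusoids contributes at least $K_j^{-2}$ to $\operatorname{tr}H$, and hence $h\ge\alpha^{-2}$. Let $h_0$ be the relevant lower bound, and put $S_0^2=h_0/8$. Then

$$\frac{\beta_0+1}{\beta_0-1}=\frac{2+S_0^2+2\beta_0}{S_0^2}<\frac4{S_0^2}+2=\frac{32}{h_0}+2.$$

For a uniformly random orthonormal pair $V$, the entries of $V^{\mathsf T}HV-hI$ have mean zero and variance $O(1/d)$. Each entry of $V^{\mathsf T}v^i$ exceeds $(\log d)/\sqrt d$ in absolute value with probability at most $2e^{-(\log d)^2/2}$. We can therefore fix $V$ with

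$$V^{\mathsf T}HV=hI+o(1),\qquad\max_i\|V^{\mathsf T}v^i\|\le2(\log d)/\sqrt d.$$

Define

$$s(x)=-\frac{2S_0}{3h}\sum_iV^{\mathsf T}v^i\,\big[q(v^i\cdot x)-3P_{ii}\,v^i\cdot x\big].$$

Suppose first that $q(t)=t^3$. Then $\mathsf E\,Ds(\xi)=0$. The variables $\zeta_i$ are independent with fourth cumulant $-3/2$, so

$$\mathsf E\big[\xi\,\{(v^i\cdot\xi)^3-3P_{ii}\,v^i\cdot\xi\}\big]=-\tfrac32\sum_jP_{ij}^3v^j,$$

$$\operatorname{Cov}\big((v^i\cdot\xi)^2,(v^j\cdot\xi)^2\big)=2P_{ij}^2-\tfrac32\sum_kP_{ik}^2P_{jk}^2.$$

The first identity gives $\mathsf E[V^{\mathsf T}\xi\,s^{\mathsf T}]=(S_0/h)V^{\mathsf T}HV$, which is (c). For $e\in\mathbb R^2$ and $w_i=e\cdot V^{\mathsf T}v^i$, the second gives

$$\mathsf E\|\nabla(e\cdot s)\|^2=\frac{4S_0^2}{h^2}\Big[2\,e^{\mathsf T}V^{\mathsf T}HVe-\tfrac32\sum_k\Big\|\sum_iw_iP_{ik}^2v^i\Big\|^2\Big]\le\Big(\frac{h_0}h+o(1)\Big)\|e\|^2,$$

which is (b).

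To obtain (a), take instead $q(t)=t^3\psi_0(t/\log d)$, where $\psi_0$ is a fixed even, smooth, compactly supported function equal to one on $[-1,1]$. By Hoeffding's inequality,

$$\mathsf P\big(|v^i\cdot\xi|>\log d\big)\le2e^{-(\log d)^2/4}.$$

All the random variables above are bounded by polynomials in $d$, so their expectations change by less than any fixed power of $1/d$. Moreover, $|q''|\le C\log d$ and $|q'''|\le C$. Using $\sum_iv^i(v^i)^{\mathsf T}=I$ and $\|v^i\|\le1$, we obtain (a) with $\gamma=C(\log d)^2/\sqrt d$. ∎

### D. Proof of Lemma 3.2

For one sinusoid $\zeta$, with density $p$ and $\tau=2-x^2$, we have $(\tau^2p)''=-6(\tau-1)p$. Both $\tau^2p$ and its derivative vanish at $\pm\sqrt2$. Combining this with $\mathsf E[\zeta h]=\mathsf E[\tau h']$ gives

$$\mathsf E[\zeta h(\zeta)]-\mathsf E[h'(\zeta)]=-\tfrac16\,\mathsf E[\tau(\zeta)^2h'''(\zeta)].$$

Put $\alpha=15n$ and $\tau_{ik}=\tau(\zeta_{ik})$. Applying this identity to each sinusoid in (8) yields, for a unit vector $e$,

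$$\mathsf E[(e\cdot\xi)\sigma]-\mathsf E[e\cdot\nabla\sigma]=-\frac1{6\alpha^2}\sum_{k=1}^{15}\sum_i(e\cdot u^i)\,\mathsf E\big[\tau_{ik}^2\,(u^i\cdot\nabla)^3\sigma\big].\tag{18}$$

We remove two of the three derivatives by integrating by parts in the other sinusoids.

The sum of seven independent copies of $\zeta$ has a characteristic function that is $O(|t|^{-7/2})$. Its density $p_7$ is therefore $C^2$, as well as nonnegative and compactly supported. Nonnegativity and Taylor's formula give $(p_7')^2\le2\|p_7''\|_\infty\,p_7$. Thus the score $\varrho=-p_7'/p_7$ has mean zero and finite variance $\mathcal I$.

For a set $A\subset\{1,\dots,15\}$ of size seven, define

$$Z^A=\frac{\sqrt\alpha}n\sum_iu^i\,\varrho\Big(\sum_{k\in A}\zeta_{ik}\Big).$$

By (7), $\mathsf E[Z^A(Z^A)^{\mathsf T}]=15\,\mathcal I\,I$. If $Y$ is an integrable function of the sinusoids with $k\notin A$, integration by parts and (7) give

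$$\mathsf E[Y\,\nabla h(\xi)]=\mathsf E[Y\,Z^A\,h(\xi)].$$

Fix $k$, and divide the other fourteen indices into two sets $A,A'$ of size seven. Two applications of this formula turn the inner sum in (18) into $\mathsf E[Y_k\cdot\nabla\sigma]$, where

$$Y_k=\sum_i(e\cdot u^i)\,\tau_{ik}^2\,(u^i\cdot Z^A)(u^i\cdot Z^{A'})\,u^i.$$

By independence, the bound $0\le\tau\le2$, and (7),

$$\mathsf E\|Y_k\|^2=(15\mathcal I)^2\sum_{i,j}(e\cdot u^i)(e\cdot u^j)\,\mathsf E[\tau_{ik}^2\tau_{jk}^2]\,(u^i\cdot u^j)^3\le32\,(15\mathcal I)^2\,n.$$

The Cauchy–Schwarz inequality in (18) and Lemma 4.3(ii) give $S\le C\alpha^{-2}\sqrt n\le C'n^{-3/2}$. ∎
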